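# Exact Pareto Search on Random Roadmaps in Expected Polynomial Time, for Fixed Objectives under a Twist Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph can have exponentially many Pareto-optimal paths, so multi-objective planners usually discretize or scalarize their costs. We show that a roadmap planner's own sampling can prevent this explosion. We consider a fixed number of objectives, independent samples of bounded density, and edges that depend only on their two endpoints. If the additive costs satisfy a twist condition, every moment of the number of Pareto-optimal paths is polynomial in the number of samples. The exact Pareto front of the roadmap can then be computed in expected polynomial time. Neither the obstacles nor the cost functions are random, and the objectives may outnumber the state dimensions. The condition holds for straight-line roadmaps in dimension at least two with positive, piecewise analytic cost fields. For chains of integrators with bounded states and controls, time-stamped samples, polynomial steering and everywhere analytic running costs, we prove a dichotomy: either the Pareto set is polynomial, or almost surely every path is Pareto-optimal. Finally, we give a planar instance whose Pareto set is polynomial under random sampling and exponential in the inverse connection radius on a lattice. Our polynomials have large degree, and we show that the degree must grow with the number of objectives.

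## I. Introduction

A robot that weighs distance against exposure, energy or clearance has no single best motion. A multi-objective planner therefore stores, at each place it reaches, a set of mutually non-dominated partial plans. The size of these sets largely determines its running time. Razzaq, Theurkauf, Ahmed and Lahijanian [1] build three kinodynamic planners around such sets. They thin the sets with a cost-space resolution, which then enters their error bounds, and they close by pointing to the expense of maintaining them.

In this work, we ask how large the sets are when nothing is thinned. We study roadmaps [2], [3], where the question is sharpest. A tree with $n$ nodes contains $n$ paths from its root, whereas a roadmap can recombine its edges into exponentially many.

On a given graph, label-setting algorithms [4], [5] and their heuristic versions [6] return the exact Pareto front. That front can be exponentially large with two objectives [4], and a single budget constraint makes shortest paths NP-hard [7]. The usual remedies are scalarization [8], discretized budgets [9] and approximation schemes [10], including a recent near-linear scheme for one constraint [11]. These methods avoid computing the exact front and do not bound its size.

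The closest earlier work is the smoothed analysis of Pareto sets. Polynomial bounds are known for two objectives [12], [13] and for any fixed number [14]–[16]. For paths, these results need a fixed graph whose edge costs are perturbed independently in all but one objective. A roadmap has much less randomness. Its edge costs are nonlinear functions of shared samples. Moving one sample changes all objectives on all incident edges, in at most $d$ independent directions, and may create or destroy edges. Random vertex positions have been used to analyze local search [17], but we know of no earlier polynomial bound for the Pareto set of a sampled roadmap.

The question also bears on the choice of samples. With one objective, lattices and other deterministic sets match or improve on the guarantees of random sampling [18], [19]. We show that for exact multi-objective search they can be far worse.

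Our key observation is that a very large family of paths must contain several paths with many *private* edges, which the others do not use. Moving the endpoints of enough private edges together raises all costs of one path while barely affecting the others. It is therefore unlikely that all these paths are Pareto-optimal with nearly equal costs.

For a fixed number of objectives, independent samples of bounded density and pairwise edge rules, our contributions are fourfold:

- We prove that under a twist condition on the additive costs, all moments of the Pareto set's size are polynomial (Theorem 1). Obstacles and bottleneck objectives, such as clearance, are arbitrary.
- We reduce the condition to a qualitative test for subanalytic costs (Theorem 2). We verify it for straight edges in dimension at least two with positive, piecewise analytic fields (Theorem 3).
- We give two analytic cost fields for which lattice sampling yields a Pareto front exponential in the inverse connection radius, while random sampling does not (Theorem 4).
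- For integrator chains with bounded motions, time stamps, polynomial steering and everywhere analytic running costs, we show that the only obstruction to a polynomial bound is a path-independent convex combination of the costs (Theorems 5 and 6).

The results require a local planner that joins samples. They do not analyze the forward-propagation trees of [1].

## II. Problem Formulation

We describe a local planner by a bounded open set $\Omega\subset\mathbb R^d\times\mathbb R^d$ of state pairs that it can join. The joining motion has $N\ge1$ *additive costs*, given by a bounded Borel map $c:\Omega\to\mathbb R^N_{\ge0}$. It also has $b\ge0$ *bottleneck costs*, given by Borel maps $\beta_1,\dots,\beta_b:\Omega\to\mathbb R_{\ge0}$.

**Definition 1 (Sampled roadmap).** Let $n\ge2$ and $\phi\ge1$. Vertex $1$ lies at the initial state $X_1=x_0$. Vertices $2,\dots,n$ lie at independent random points $X_2,\dots,X_n\in\mathbb R^d$, each with a density bounded by $\phi$. Given a Borel set $\mathcal E\subseteq\Omega$, a pair $(u,v)$ of distinct vertices is an edge exactly when $(X_u,X_v)\in\mathcal E$.

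The set $\mathcal E$ encodes obstacles, actuator limits and the connection radius, and it may depend on $n$. The densities may differ, so a jittered lattice is allowed.

**Definition 2 (Pareto-optimal path).** A *path* is a sequence of distinct vertices that starts at $1$ and follows edges. Its cost vector lists the sum of each $c_i$ and the maximum of each $\beta_i$ over its edges, and is zero if it has no edge. A path *dominates* another with the same last vertex if its cost vector is different and nowhere larger. Undominated paths are *Pareto-optimal*. Their number, over all last vertices, is $Z$.

We write $|\cdot|$ for the largest absolute entry of a vector or matrix, and $\|\cdot\|$ for the Euclidean norm. Derivatives are measured in the multilinear norms induced by $|\cdot|$. Let $\Delta$ be the simplex of nonnegative weights in $\mathbb R^N$ that sum to one. For $w\in\Delta$, let
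$$H_w(x,y)=\partial_x\partial_y\,(w\cdot c)(x,y)\in\mathbb R^{d\times d}.$$

**Definition 3 (Regular pair).** For $\delta\in(0,1]$, a pair $e\in\Omega$ is *$\delta$-regular* if the closed cube of radius $\delta$ about $e$ lies in $\Omega$, the map $c$ is $C^3$ near that cube, and the derivatives of orders one to three of each $c_i$ have norm at most $1/\delta$ on it.

**Assumption 1 (Twist).** There are $A\ge1$ and $\alpha\in(0,1]$ such that, for all $w\in\Delta$ and $\delta\in(0,1]$, the set
$$\Omega_{w,\delta}=\{e\in\Omega:\ e\text{ is not $\delta$-regular, or }|H_w(e)|<\delta\}$$
has volume at most $A\delta^\alpha$.

The name is borrowed from twist maps. The condition says that the effect of moving one end of an edge depends on where the other end is. It involves only scalar weighted sums, and it allows the objectives to be correlated or even equal.

**Problem 1 (Exact Pareto search).** Bound $Z$, and compute at every vertex one path for each Pareto-optimal cost vector.

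*Approach Overview.* As in [14], [15], we tile the objective space with small cubes and show that each holds few Pareto-optimal costs. As in [13], we condition on most of the randomness and compare solutions whose costs then move together. The new steps extract private edges by shattering and use them to build the independent perturbations that a roadmap lacks.

## III. Preliminaries

### A. Label-Setting Search

We use the algorithm of Hansen [4] and Martins [5]. A label is a vertex together with a cost vector. Starting from the zero label at vertex $1$, the algorithm repeatedly removes the lexicographically smallest label from a queue. It discards the label if a permanent label at the same vertex is nowhere larger. Otherwise, it makes the label permanent and queues its extensions along all outgoing edges.

Extension never decreases a cost. Hence labels leave the queue in lexicographic order, no permanent label revisits a vertex, and no permanent label dominates another. Extension also preserves the componentwise order. By induction on length, every path is therefore matched or dominated by a permanent label.

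The permanent labels are thus exactly the Pareto-optimal cost vectors. The search needs at most $n^2$ edge evaluations and
$$O\big((N+b)\,nZ\,(Z+\log n)\big)\tag{1}$$
further operations, counting real additions and comparisons at unit cost.

### B. Shattering and Subanalytic Sets

The Sauer–Shelah lemma [20] implies the following. If a family of subsets of an $M$-element set has more than $(M+1)^s$ members, there is an $s$-element set $T$ such that every subset of $T$ is the intersection of $T$ with a member.

We also use four facts about globally subanalytic sets and functions [21], which we call simply *subanalytic*.

- **(F1)** They include all semialgebraic sets and functions, and the restriction to a compact semialgebraic set of any function analytic near it. They are closed under first-order definitions.
- **(F2)** A subanalytic function on an open set is $C^3$ on a dense open subset.
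- **(F3)** In a subanalytic family of sets, the number of components of the intersection of a member with a line is uniformly bounded.
- **(F4)** If $r:(0,1]\to\mathbb R_{\ge0}$ is bounded and subanalytic, and $r(\delta)\to0$ as $\delta\to0$, then $r(\delta)\le C\delta^\alpha$ for some $C$ and some $\alpha\in(0,1]$.

## IV. Pareto Sets of Sampled Roadmaps

We first state the general bound. All proofs are in the appendix.

**Theorem 1 (Polynomial Pareto sets).** *Under Assumption 1, for every integer $p\ge1$,*
$$\mathbb E[Z^p]\le C\,(n\phi)^K,\qquad K=O\big((b+1)\,p^5N^5/\alpha\big).$$
*The constant $C$ depends only on $d,N,b,p,\Omega,\sup|c|,A$ and $\alpha$. In particular, it is independent of $\mathcal E$, $x_0$ and the bottleneck costs.*

Taking $p=2$ in (1) solves Problem 1.

**Corollary 1 (Exact search).** *Fix $b$ and additive costs that satisfy Assumption 1. Label-setting search computes the exact Pareto front at every vertex in expected time polynomial in $n\phi$. Scanning the goal labels then minimizes any one cost over the roadmap, subject to exact bounds on all the others.*

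The search introduces no error. Any guarantee that the roadmap contains a good approximation of a continuous plan therefore passes unchanged to the output.

Assumption 1 can often be checked without estimates. Call a function *separable* on an open box $U\times V$ if it equals $h_1(x)+h_2(y)$ there.

**Theorem 2 (A test for twist).** *Let $\Omega$ and $c$ be subanalytic. If no $w\cdot c$ with $w\in\Delta$ is separable on a nonempty open box in $\Omega$, then Assumption 1 holds.*

## V. Geometric Motion Planning

Let $\mathbb X=(0,1)^d$ with $d\ge2$. Samples in $\mathbb X$ are joined by segments, and each additive cost is the line integral of a field $\ell_i\ge0$:
$$c_i(x,y)=\|y-x\|\int_0^1\ell_i\big(x+s(y-x)\big)\,ds.\tag{2}$$
A field is *piecewise analytic* if $\mathbb X$ has a finite semialgebraic partition such that, on each piece, the field agrees with a function analytic near the closure of that piece. Gaussian fields, weighted polygonal regions and finite costmaps are examples.

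**Theorem 3 (Straight-line roadmaps).** *The costs (2) satisfy Assumption 1 in each of the following cases.*

*(a) Every $\ell_i$ is piecewise analytic and positive almost everywhere, and $\Omega=\mathbb X^2$.*

*(b) Every $\ell_i$ is $C^3$ and positive near $[0,1]^d$, and $\Omega=\{(x,y)\in\mathbb X^2:\|y-x\|<r_0\}$ for a sufficiently small $r_0$ depending on the fields. Here $\alpha=1$, so the degree $K$ does not depend on $d$ or on the fields.*

### A. Limitations of Lattice Sampling

The randomness of the samples cannot be dropped. Consider the empty unit square with $x_0=(\frac12,\frac12)$ and the positive analytic fields
$$\ell_1(x)=e^{x_1+\sqrt2\,x_2},\qquad \ell_2(x)=12-\ell_1(x).\tag{3}$$

**Theorem 4 (Lattices).** *Let $L$ be even. Take the samples $L^{-1}\mathbb Z^2\cap\mathbb X$, and join all pairs at distance at most $r$, where $r\ge1/L$. For the fields (3), some vertex has at least $2^{\lfloor1/(5r)\rfloor}$ distinct Pareto-optimal cost vectors.*

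With the usual radius $r=\Theta(\sqrt{\log n/n})$ of [3], this is $2^{\Omega(\sqrt{n/\log n})}$. Uniform random samples give a polynomial expectation on the same instance, by Theorems 1 and 3. So does moving each lattice point other than $x_0$ independently and uniformly within a square of side $n^{-\gamma}$, for any fixed $\gamma>0$.

## VI. Kinodynamic Motion Planning

Consider a chain of integrators $q^{(\nu)}=u$, with vector output $q$ and order $\nu\ge1$. This includes the double integrator and differentially flat models written in flat coordinates. Samples are time-stamped states
$$x=(t,q,\dot q,\dots,q^{(\nu-1)}),$$
and we write the dynamics as $\dot x=f(x,u)$.

When $t_x<t_y$, the local planner joins $x$ to $y$ by the unique interpolating polynomial of degree at most $2\nu-1$. Along this motion, $c_i(x,y)=\int\ell_i\,dt$. The running costs $\ell_i(x,u)\ge0$ are analytic on an open set $\mathcal D$ of state–control pairs. We fix a compact set $\mathcal K\subset\mathcal D$ and allow any Borel edge set $\mathcal E$ whose motions stay in $\mathcal K$.

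A running cost is a *total derivative* on an open set if it equals $\nabla h(x)\cdot f(x,u)$ there for some $C^1$ function $h$. Its integral along a motion in that set depends only on the endpoints. Elapsed time is the simplest example.

**Theorem 5 (Kinodynamic roadmaps).** *Suppose that no $w\cdot\ell$ with $w\in\Delta$ is a total derivative on a nonempty open subset of $\mathcal D$. Then Assumption 1 holds on a set $\Omega$ that contains every pair whose motion stays in $\mathcal K$.*

For everywhere analytic costs, this condition is sharp.

**Theorem 6 (Dichotomy).** *Let $\mathcal D$ be the whole state–control space. Delete the running costs that are total derivatives on $\mathcal D$, which does not change $Z$, and suppose that at least one remains.*

*(a) If some convex combination of the remaining running costs is a total derivative on $\mathcal D$, then almost surely every path is Pareto-optimal, and paths with the same last vertex have distinct cost vectors.*

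*(b) Otherwise, the conclusions of Theorem 1 and Corollary 1 hold.*

## VII. Analysis

This section gives the four lemmas behind Theorem 1. Here $b=0$, and up to $\kappa$ vertices, including vertex $1$, may be *pinned* at deterministic positions. Pinning will later account for bottleneck costs.

Fix integers $k\ge2$ and $m\ge1$, and a scale $\delta\in(0,1]$. Constants $C$ may depend on $k$, $m$ and the quantities listed in Theorem 1. They do not depend on $n,\phi,\delta,\mathcal E$ or the pinned positions.

### A. Private Edges

**Definition 4 (Pattern).** A *pattern* consists of a last vertex $g$, distinct unpinned *marked* vertices $u_{jh},v_{jh}$ for $j\le k$ and $h\le m$, and sets $S_1,\dots,S_k$ of ordered pairs of distinct vertices. For each $j$, we require that:

- every pair in $S_j$ has a marked endpoint;
- each marked vertex has at most one incoming and one outgoing pair in $S_j$;
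- the pairs in $S_j$ with two marked endpoints are exactly $(u_{jh},v_{jh})$ for $h\le m$.

A path has *type $j$* if it ends at $g$ and its edges that meet marked vertices are exactly $S_j$.

There are at most $n^{7k^2m}$ patterns, and each $S_j$ has at most $4km$ pairs.

**Lemma 1.** *Let $Y$ be a set of at most $y$ vertices that contains the pinned ones, and put*
$$s=k\big(2(2k+1)(2km+y)+1\big).$$
*For every family of more than $n^{2s}$ paths with a common last vertex, there is a pattern whose pairs avoid $Y$ and each of whose types occurs in the family.*

### B. Moving One Type at a Time

For a fixed pattern, let $z\in\mathbb R^{2kmd}$ list the marked positions, and put
$$G_j(z)=\sum_{(u,v)\in S_j}c(X_u,X_v).$$
The pattern is *regular* if all pairs in all $S_j$ are $\delta$-regular. The first and second derivatives of each $G_j$ then have norm at most $4km/\delta$ within distance $\delta$ of $z$.

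A regular pattern is *free* if there are directions $\xi_1,\dots,\xi_k$ with $|\xi_j|\le1$ such that
$$DG_j(z)\,\xi_j\ge\delta^4\mathbf 1,\qquad |DG_l(z)\,\xi_j|\le\frac{\delta^4}{2k}\quad(l\ne j).\tag{4}$$
Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector.

**Lemma 2.** *For every $w\in\Delta$ and every Borel map $a:\mathbb R^d\to\mathbb R^d$, the $\delta$-regular pairs with $|\nabla_x(w\cdot c)(x,y)-a(x)|\le2\delta^4$ have volume at most $C\delta^\alpha$.*

**Lemma 3.** *A fixed pattern is regular but not free with probability at most $C\phi^{2m}\delta^{\alpha m-5Nk}$.*

### C. Near Ties on the Pareto Front

A pattern *fills* a cube $\mathcal B\subset\mathbb R^N$ if, for every $j$, some Pareto-optimal path of type $j$ has its cost in $\mathcal B$.

**Lemma 4.** *For a fixed pattern and a fixed cube $\mathcal B$ of side $\delta^{10}$, the probability that the pattern is regular, is free and fills $\mathcal B$ is at most $C\phi^{2km}\delta^k$.*

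The number of cubes grows like $\delta^{-10N}$, whatever the value of $k$. Taking $k$ large, and then $m$ large, makes both bounds outweigh it.

## VIII. Case Studies

The following examples are analytical. We report no experiments.

*Case Study 1 – Length, Gaussian exposure and clearance.* These are the objectives used in [1]. With straight edges, Theorem 3(a) covers all three together, with $N=2$ and $b=1$.

Theorem 5 covers them for the planar double integrator when the speed is bounded away from zero on $\mathcal K$. Every weighted running cost has the form $\|\dot q\|\psi(q)$ with $\psi>0$. Suppose it equaled $h_t+h_q\cdot\dot q+h_{\dot q}\cdot u$ on a box. Independence of $u$ would force $h_{\dot q}=0$, making $\|\dot q\|$ affine in $\dot q$, which it is not.

*Case Study 2 – Sun and shade.* Let $\psi$ be analytic and nonconstant, with $0<\psi<1$. Integrate $\psi(q)$ and $1-\psi(q)$ over time. Neither integral is determined by the endpoints, but their sum is the elapsed time. By Theorem 6, almost surely every path is Pareto-optimal. If the same fields are integrated over arc length on a planar straight-line roadmap, Theorem 3 gives a polynomial bound.

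*Case Study 3 – The degree must grow with $N$.* Let $d=1$, $N\ge2$ and $x_0=\frac12$, and sample uniformly from $(1,N)$. Put $I_j=(j,j+1)$ and $\mathcal E=\Omega=\bigcup_{j=1}^{N-1}I_{j-1}\times I_j$. With $\mathbf e_j$ the coordinate vectors, define
$$c(x,y)=y\,\mathbf e_j+(N-y)\,\mathbf e_N+\frac{xy}{4N^2}\mathbf 1\qquad(y\in I_j).$$
Since $H_w=1/(4N^2)$, Assumption 1 holds with $\alpha=1$.

Take two paths with $N-1$ edges whose positions in $I_j$ differ by $a_j$. Their costs differ by $a_j+E$ in coordinate $j<N$ and by $E-\sum_ja_j$ in coordinate $N$, where $|E|\le\|a\|_1/(2N)$. If all these differences are nonpositive, then
$$\|a\|_1=2\sum_j\max(a_j,0)-\sum_ja_j\le(2N-1)|E|,$$
which forces $a=0$. All such paths are therefore Pareto-optimal, so $\mathbb E Z$ grows at least as fast as a constant times $n^{N-1}$.

## IX. Conclusion

For a fixed number of objectives with twist, independent sampling makes exact Pareto search on a roadmap polynomial in expectation, with no cost-space resolution. Lattices do not share this property. For integrator chains in the setting of Theorem 6, the only obstruction is a path-independent convex combination of the costs.

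The bound is not a practical running-time estimate. For $\alpha=1$ and $b=0$, the best degree for $\mathbb EZ$ lies between $N-1$ and $O(N^5)$, and we have not determined it. Our proofs also leave out fields that vanish on open sets, and nearest-neighbor rules, in which an edge depends on other samples.

## Appendix

### A. Proof for Lemma 1

A path is determined by its set of undirected edges, and $\binom n2+1\le n^2$. The Sauer–Shelah lemma gives a set $T$ of $s$ undirected edges shattered by the family. Split $T$ into equal parts $T_1,\dots,T_k$. Choose a path $P_j$ of the family whose intersection with $T$ is $T_j$. The undirected union $\Gamma$ of these paths has maximum degree at most $2k$.

We greedily select $m$ edges from each $T_j$. A vertex is forbidden if it equals, or is adjacent in $\Gamma$ to, a vertex of $Y$ or an endpoint already selected. At most $(2k+1)(2km+y)$ vertices are ever forbidden. Each meets at most two edges of $T_j$, because $T_j$ lies on a path. Hence $T_j$ always has an edge with no forbidden endpoint.

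Mark the endpoints of the selected edges, and orient those from $T_j$ as in $P_j$. Let $S_j$ be the edges of $P_j$ that meet marked vertices. These edges avoid $Y$. An edge of $\Gamma$ between two marked vertices must be a selected edge, and it belongs to exactly one $P_j$. We have therefore built a pattern in which $P_j$ has type $j$. ∎

### B. Proof for Lemma 2

Discard $\Omega_{w,\delta}$, at a cost of $A\delta^\alpha$ in volume. Tile $\mathbb R^{2d}$ with cubes of side $\delta^2/2$, and consider a cube containing a point of $\Omega\setminus\Omega_{w,\delta}$.

At that point, some entry $\partial_{x_i}\partial_{y_j}(w\cdot c)$ has absolute value at least $\delta$. By the third-derivative bound, it keeps its sign and has absolute value at least $\delta/2$ throughout the cube.

On a segment of the cube parallel to the $y_j$-axis, $a(x)$ is constant. The stated inequality therefore holds on a subset of length at most $8\delta^3$, which is a fraction $16\delta$ of the segment. The cubes that meet $\Omega$ have bounded total volume, and $\delta\le\delta^\alpha$. ∎

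### C. Proof for Lemma 3

For each $j$, let
$$\Lambda_j=\Big\{\lambda\in(\mathbb R^N)^k:\ \lambda_j\in\Delta,\ \sum_{l\ne j}\|\lambda_l\|_1\le2k\Big\},$$
and write $\lambda\cdot G=\sum_l\lambda_l\cdot G_l$. For a regular pattern, the minimax theorem gives
$$\sigma_j:=\min_{\lambda\in\Lambda_j}\|\nabla_z(\lambda\cdot G)\|_1=\max_{|\xi|\le1}\Big[\min_i(DG_j\xi)_i-2k\max_{l\ne j}|DG_l\xi|\Big].$$
Suppose $\sigma_j\ge\delta^4$. For a maximizer $\xi$, put $\mu=\min_i(DG_j\xi)_i$. Then $\mu\ge\delta^4$ and $|DG_l\xi|\le\mu/(2k)$ for $l\ne j$, so $\xi_j=\delta^4\xi/\mu$ satisfies (4). A regular pattern that is not free thus has $\sigma_j<\delta^4$ for some $j$.

Choose a deterministic net in $\Lambda_j$ with $\ell^1$-mesh $\delta^5/(4km)$ and at most $C\delta^{-5Nk}$ points. By the first-derivative bound, $\sigma_j<\delta^4$ implies that some net point satisfies
$$\|\nabla_z(\lambda\cdot G)\|_1\le2\delta^4.\tag{5}$$

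Fix $j$ and a net point $\lambda$. Condition on all positions except the $m$ pairs $(x_h,y_h)=(X_{u_{jh}},X_{v_{jh}})$. The edge $(u_{jh},v_{jh})$ occurs only in $S_j$, and every other pair at $u_{jh}$ has an unmarked second endpoint. Hence
$$\nabla_{x_h}(\lambda\cdot G)=\nabla_x(\lambda_j\cdot c)(x_h,y_h)-a_h(x_h),$$
where $a_h$ depends only on $x_h$. We set $a_h=0$ wherever one of the pairs involved lies outside the open set on which $c$ is $C^3$.

The $m$ pairs are independent, with densities at most $\phi^2$. By Lemma 2, regularity and (5) hold together with probability at most $(C\phi^2\delta^\alpha)^m$. Summing over $j$ and the net proves the lemma. ∎

### D. Proof for Lemma 4

Condition on the unmarked positions. Let $F$ be the set of $z$ for which the pattern is regular, is free and fills $\mathcal B$. We first claim that no $z,z'\in F$ and $j$ satisfy
$$G_j(z)-G_j(z')\ge2\delta^{10}\mathbf 1.\tag{6}$$

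Suppose otherwise. Let $P$ and $P'$ be Pareto-optimal paths of type $j$ with costs in $\mathcal B$, at $z$ and $z'$ respectively. The pairs in $S_j$ are edges in both configurations. The other edges of these paths have unmarked endpoints, so both paths exist in both configurations.

Let $R$ and $R'$ be the costs of $P$ and $P'$ outside $S_j$. Both $R+G_j(z)$ and $R'+G_j(z')$ lie in $\mathcal B$. With (6), this gives $R\le R'-\delta^{10}\mathbf 1$. Then $P$ dominates $P'$ at $z'$, a contradiction.

Now tile the space of marked positions with cubes of side $\rho=\delta^5/(16k^2m)$. Consider a cube $Q$ containing a point $z_0\in F$, and take the directions (4) at $z_0$. Throughout $Q$, each $DG_j$ differs from $DG_j(z_0)$ by at most $4km\rho/\delta=\delta^4/(4k)$.

Put $\tau=8\delta^6$. Suppose that $z,z'\in F\cap Q$ satisfy $z-z'=\tau\sum_la_l\xi_l$ for a nonzero integer vector $a$. Choose $j$ with $|a_j|$ largest, and exchange $z,z'$ if needed so that $a_j\ge1$. Since $|z-z'|\le\tau ka_j$, integration along the segment gives
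$$G_j(z)-G_j(z')\ge\tau a_j\delta^4\Big(1-\frac{k-1}{2k}-\frac14\Big)\mathbf 1\ge2\delta^{10}\mathbf 1.$$
This contradicts the claim.

The translates
$$(F\cap Q)+\tau\sum_la_l\xi_l,\qquad a\in\{0,\dots,\lfloor\rho/(k\tau)\rfloor\}^k,$$
are therefore pairwise disjoint. They lie in a cube of side $3\rho$, so
$$\operatorname{vol}(F\cap Q)\le3^{2kmd}\,(k\tau/\rho)^k\operatorname{vol}(Q)\le C\delta^k\operatorname{vol}(Q).$$
As $F\subseteq\Omega^{km}$, summing over the cubes gives $\operatorname{vol}(F)\le C\delta^k$. The density of $z$ is at most $\phi^{2km}$. ∎

### E. Proof for Theorem 1

First let $b=0$, with at most $\kappa$ pinned vertices. Choose
$$k=10N(p+1)+1,\qquad m=\lceil6Nk/\alpha\rceil,$$
and let $s$ be as in Lemma 1 with $y=2m+\kappa$.

Call a pair of unpinned vertices *irregular* if its positions form a point of $\Omega$ that is not $\delta$-regular. By independence, $m$ vertex-disjoint irregular pairs exist with probability at most $(An^2\phi^2\delta^\alpha)^m$. If they do not exist, let $Y$ consist of the pinned vertices and the endpoints of a maximal disjoint family of irregular pairs. Then $Y$ has at most $y$ vertices, and every edge that avoids $Y$ is $\delta$-regular.

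Cover $[0,n\sup|c|]^N$ with $J\le Cn^N\delta^{-10N}$ cubes of side $\delta^{10}$. If $Z>Jn^{2s+1}$, then more than $n^{2s}$ Pareto-optimal paths share a last vertex and a cube. By Lemma 1, a regular pattern fills that cube. Lemmas 3 and 4 now give
$$\Pr[Z>Jn^{2s+1}]\le(An^2\phi^2\delta^\alpha)^m+Cn^{7k^2m}\big(\phi^{2m}\delta^{\alpha m-5Nk}+n^N\phi^{2km}\delta^{k-10N}\big).$$

Every exponent of $\delta$ on the right is at least $10Np+1$. Thus there is an $M=C(n\phi)^{O(k^2(km+\kappa))}$, independent of $\delta$, such that
$$\Pr[Z>M\delta^{-10N}]\le M\delta^{10Np+1}\qquad(0<\delta\le1).$$
Substituting $t=\delta^{-10N}$ and integrating the tail,
$$\mathbb E[Z^p]\le M^p\Big(1+pM\int_1^\infty t^{-1-1/(10N)}\,dt\Big)=M^p(1+10NpM).$$
The degree in $n\phi$ is $O(\kappa p^5N^5/\alpha)$.

Now let $b\ge1$. For a tuple $e=(e_1,\dots,e_b)$ of vertex pairs, keep only the edges whose $i$-th bottleneck cost is at most that of $e_i$, for every $i$. Let $Z_e$ count the paths that are Pareto-optimal for the additive costs in this subgraph. Set $Z_e=0$ if some $e_i$ is not an edge.

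Every nontrivial Pareto-optimal path is counted by $Z_e$ when the $e_i$ are edges attaining its bottleneck costs. Hence $Z\le1+\sum_eZ_e$. Conditional on the endpoints of the $e_i$, the subgraph is a sampled roadmap with at most $2b+1$ pinned vertices. The bound above applies uniformly to each $Z_e$. Minkowski's inequality over the at most $n^{2b}$ tuples finishes the proof. ∎

### F. Proof for Theorem 2

By (F1), the sets $\Omega_{w,\delta}$ form a subanalytic family. Let $r(\delta)$ be the supremum of the side lengths of closed cubes contained in $\Omega_{w,\delta}$ for some $w$, or zero if there are none. This function is bounded and subanalytic.

Suppose that $r(\delta)$ does not tend to zero. By compactness, there are $\delta_i\to0$, weights $w_i\to w$, and one open cube $Q$ contained in every $\Omega_{w_i,\delta_i}$. By (F2), we may shrink $Q$ so that $c$ is $C^3$ on it. Each $e\in Q$ is then $\delta_i$-regular for large $i$, so $|H_{w_i}(e)|<\delta_i$. Thus $H_w=0$ on $Q$, and $w\cdot c$ is separable there, a contradiction. By (F4), $r(\delta)\le C\delta^\alpha$.

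It remains to bound the volume. For $\rho>r(\delta)$, put $W_0=\Omega_{w,\delta}$ and
$$W_i=\{e:\ e+[0,\rho]\,\mathbf e_i\subseteq W_{i-1}\},\qquad i=1,\dots,2d.$$
By (F3), each line meets $W_{i-1}$ in a number of intervals that is bounded uniformly in $w,\delta,\rho$. In direction $\mathbf e_i$, passing to $W_i$ removes length at most $\rho$ from each interval. Each step therefore loses volume at most $C\rho$.

The set $W_{2d}$ is empty, because $W_0$ contains no cube of side $\rho$. Letting $\rho$ decrease to $r(\delta)$ gives $\operatorname{vol}(W_0)\le C\delta^\alpha$. ∎

### G. Proof for Theorem 3

*(a)* A segment meets each piece in boundedly many intervals, whose endpoints are semialgebraic functions of $(x,y)$. Consider the mean of the piece's analytic field along a segment. It is an analytic function of the endpoints near the compact semialgebraic set of segments contained in the closure of the piece. By (F1), $c$ is subanalytic.

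Suppose $w\cdot c=h_1(x)+h_2(y)$ on $U\times V$. Shrink the box so that $U\cap V=\emptyset$, the map $c$ is $C^3$ on it, and $w\cdot\ell$ is continuous and positive on $V$. Differentiating as $y$ moves along the ray from $x$ gives
$$\nabla h_2(y)\cdot(y-x)=(w\cdot\ell)(y)\,\|y-x\|.$$
For fixed $y$, this makes $\|y-x\|$ affine in $x\in U$, which is impossible for $d\ge2$. Theorem 2 applies.

*(b)* Let $\ell_{\min}>0$ bound the fields from below, and let $M_2>0$ bound the spectral norms of their Hessians. Take $r_0^2\le\ell_{\min}/M_2$. Put $\varrho=\|y-x\|>0$, and let $\omega$ be a unit vector orthogonal to $y-x$. Differentiating (2) gives
$$\omega^\top H_w\,\omega=-\frac1\varrho\int_0^1w\cdot\ell\,ds+\varrho\int_0^1s(1-s)\,\omega^\top\nabla^2(w\cdot\ell)\,\omega\,ds\le-\frac{5\ell_{\min}}{6r_0}.$$
Hence $|H_w|$ is uniformly bounded below.

The derivatives of $c$ of orders one to three are $O(\varrho^{-2})$. A pair therefore fails to be $\delta$-regular only if $\varrho=O(\sqrt\delta)$ or it lies within $\delta$ of the boundary of the convex set $\Omega$. Such pairs have volume $O(\delta^{d/2}+\delta)=O(\delta)$. ∎

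### H. Proof for Theorem 4

Let $u=(1/L,0)$. Let $v$ be a lattice vector of length at most $r$ with the least positive polar angle $\psi$, so that $\psi\le\pi/2$. Put $a=\lfloor1/(5r)\rfloor$. The $\binom{2a}a\ge2^a$ orderings of $a$ steps $u$ and $a$ steps $v$ are paths in $\mathbb X$ with a common last vertex.

Let $\zeta$ have polar angle $\psi/2$ and length $1/\cos(\psi/2)$. No allowed step has its angle in $(0,\psi)$. Thus $\zeta\cdot z\le\|z\|$ for every allowed step $z$, with equality for $u$ and $v$. Our paths are consequently shortest. Since $c_1+c_2$ is twelve times the length, they are Pareto-optimal.

It remains to separate their costs. Put $\theta(y)=y_1+\sqrt2\,y_2$. A step $z\in\{u,v\}$ from $y$ has first cost
$$\gamma(z)\big(e^{\theta(y+z)}-e^{\theta(y)}\big),\qquad\gamma(z)=\|z\|/\theta(z).$$
The numbers $\gamma(u)=1$ and $\gamma(v)=1/(\cos\psi+\sqrt2\sin\psi)<1$ are algebraic. In the cost of a path, the coefficient of $e^{\theta(y)}$ at an interior vertex is nonzero exactly when the path turns at $y$.

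The exponents $\theta(y)$ are distinct algebraic numbers. By the Lindemann–Weierstrass theorem [22], their exponentials are linearly independent over the algebraic numbers. The first cost therefore determines the turning points, and hence the path. ∎

### I. Proof for Theorem 5

Choose a finite union $\mathcal D'$ of bounded open boxes with $\mathcal K\subset\mathcal D'$ and $\overline{\mathcal D'}\subset\mathcal D$. Let $\Omega$ be the set of pairs whose motion stays in $\mathcal D'$. It is bounded, open and semialgebraic.

Parametrize a motion by a vector $\theta$ consisting of its initial state, its duration $T$, and the coefficients of its control in normalized time $s\in[0,1]$. Then $\theta$ is a rational function of $(x,y)$, and the state–control curve $\gamma_\theta(s)$ is polynomial in $(\theta,s)$.

The set of $\theta$ with $T\ge0$ and $\gamma_\theta([0,1])\subseteq\overline{\mathcal D'}$ is compact and semialgebraic. The cost $T\int_0^1\ell(\gamma_\theta(s))\,ds$ is analytic near it. So $c$ is bounded, analytic and subanalytic on $\Omega$.

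A truncated steering polynomial is again a steering polynomial. Differentiating in the final time gives
$$\nabla_y(w\cdot c)(x,y)\cdot f(y,u)=(w\cdot\ell)(y,u),\tag{7}$$
where $u=u(x,y)$ is the final control.

For fixed $y$ and $t_x$, the remaining coordinates of $x$ are in affine bijection with the final derivatives $q^{(\nu)},\dots,q^{(2\nu-1)}$. The map $(x,y)\mapsto(y,u)$ is therefore a submersion, and so it is open. If $w\cdot c=h_1(x)+h_2(y)$ on a box, (7) makes $w\cdot\ell$ a total derivative on a nonempty open set. This is excluded, so Theorem 2 applies. ∎

### J. Proof for Theorem 6

We first show that if $w\cdot\ell$ is a total derivative on a nonempty open set $O$, then it is one everywhere. The pairs whose motions stay in $O$ form a nonempty open set, on which $H_w=0$. Since $c$ is analytic on the half-space $\{t_x<t_y\}$, $H_w$ vanishes on all of it.

Thus $\nabla_y(w\cdot c)$ is independent of $x$. It defines a closed one-form on $\mathbb R^d$, which is the gradient of some $h$. By (7), $w\cdot\ell=\nabla h\cdot f$ everywhere. Part (b) now follows from Theorem 5.

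For (a), let $w\cdot\ell$ be a total derivative, and choose $i$ with $w_i>0$. By the above, $\ell_i$ is not a total derivative on any nonempty open set. By the proof of Theorem 5, $\partial_x\partial_yc_i$ does not vanish identically on any nonempty open set.

Take distinct vertex sequences $P,Q$ from vertex $1$ to a common last vertex. Consider the open set of configurations in which time increases along both. One sequence has a pair $(v,v')$ with $v\ne1$ that the other lacks, and time ordering excludes the reversed pair. Hence the mixed derivative of $c_i(P)-c_i(Q)$ in $(X_v,X_{v'})$ is $\pm\partial_x\partial_yc_i$.

This analytic difference vanishes identically on no open set, so its zero set has measure zero. Almost surely, then, any two paths with the same last vertex differ in $c_i$. They agree in $w\cdot c$, so neither dominates the other. ∎
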